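# Truthful Calibration Measures Can Look at the Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A calibration measure is truthful if reporting the true probabilities minimizes its expected value on a sample. Hartline, Hu and Wu (2025) gave the first perfectly truthful calibration measures. Their bins may depend on the predictions but not on the outcomes, and their main measure determines the distance to calibration $\mathrm{distCal}$ only up to a quadratic gap. We ask how much a truthful measure may learn from the outcomes that it scores.

We show that the weight of a pair of predictions may be learned from the outcomes at all other predictions. Using this freedom, we construct a continuous, perfectly truthful measure that equals $\mathrm{distCal}^2$ up to a factor $\mathrm{polylog}(1/\mathrm{distCal})$. The guarantee holds on every distribution and every sample, with no additive error. It is out of reach for any quadratic measure with outcome-blind weights.

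We also prove a converse. Every continuous, complete measure that is truthful on weighted samples is a Bregman divergence of the base rate plus such leave-two-out pair terms. In this class, the exponent $2$ is forced, a constant-factor approximation is impossible, and all calibrated reports tie with the truth.

## 1 Introduction

A predictor is *calibrated* when its predictions can be taken at face value: among the cases where it announces $30\%$, the event occurs $30\%$ of the time. A calibration measure $\mathrm{Cal}(J)$ scores the joint distribution $J$ of a prediction $v\in[0,1]$ and an outcome $y\in\{0,1\}$. In practice, $J$ is the empirical distribution of a test sample. Under the standard measures, a predictor can lower its expected score by misreporting. A measure that allows no such gain is called *truthful* (Haghtalab et al., 2024).

Hartline, Hu and Wu (2025), henceforth HHW, showed that perfect truthfulness is possible when the outcomes are independent. Their *averaged two-bin calibration error* is
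$$\mathrm{ATB}(J)=\mathbb E_{q\sim\mathrm{Unif}[0,1]}\Big[\big(\mathbb E_J[(v-y)\mathbf 1_{v<q}]\big)^2+\big(\mathbb E_J[(v-y)\mathbf 1_{v\ge q}]\big)^2\Big].$$
It belongs to their family of *unnormalized binned squared errors* (UBSEs), which add up the squared biases of bins. The bins may depend on the predictions in any way. HHW point out that their analysis needs the bins not to depend on the outcomes.

### 1.1 The Price of Outcome-Blind Measures

The usual benchmark is the lower distance to calibration, $\mathrm{distCal}$ (Błasiok et al., 2023). HHW prove
$$\tfrac1{18}\,\mathrm{distCal}^2\le \mathrm{ATB}\le 3\,\mathrm{distCal}.$$
To our knowledge, this is the tightest relation known for a perfectly truthful measure. Both exponents are attained, so ATB can misrank predictors badly even with unlimited data.

**Example 1.1.** Let $y$ be a fair coin and $\varepsilon<1/4$. One predictor reports $\frac12-\varepsilon$ when $y=0$ and $\frac12+\varepsilon$ when $y=1$. It has $\mathrm{distCal}\le\varepsilon$ and $\mathrm{ATB}=\varepsilon(\frac12-\varepsilon)^2$. Another always reports $\frac12+\sqrt\varepsilon/4$. It has $\mathrm{distCal}=\sqrt\varepsilon/4$ and $\mathrm{ATB}=\varepsilon/16$. ATB prefers the second, which is farther from calibration by a factor $\Omega(\varepsilon^{-1/2})$.

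Better bins cannot remove the problem. If a UBSE lies between constant multiples of $\mathrm{distCal}^\alpha$ and $\mathrm{distCal}^\beta$, then $\alpha/\beta\ge4/3$ (Proposition 6.1). The smooth calibration error (Kakade and Foster, 2008) does track $\mathrm{distCal}$ within constant factors. It achieves this by fitting a weight function to the outcomes, and it is not truthful.

### 1.2 Our Goal: Truthful Measures That Learn from the Outcomes

This contrast suggests the following question.

> How much may a perfectly truthful calibration measure learn from the outcomes that it scores, and what does it gain?

As in HHW's definition, a measure is a single function of $J$. It is not given the sample size, and the same formula serves for samples and populations.

### 1.3 A Roadmap of Our Contributions

**A larger truthful family.** Suppose the predictions take values $v_1,\dots,v_n$, and let $x_i=\mathbb E_J[(y-v)\mathbf 1_{v=v_i}]$ be the residual at $v_i$. Then $\mathrm{ATB}=\sum_{i,j}(1-|v_i-v_j|)x_ix_j$. We observe that $\sum_{i,j}K_{ij}x_ix_j$ is truthful for any correlation matrix $K$ whose entry $K_{ij}$ is computed from the residuals *other than* $x_i$ and $x_j$ (Theorem 3.2).

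**Closing the polynomial gap.** Our main construction is a member of this family, the *leave-two-out calibration error* (LTO).

**Theorem 1.2** (see Theorem 4.1). *LTO is continuous, complete, sound and perfectly truthful. There is an absolute constant $c>0$ such that, for every $J$,*
$$\frac{c\,\mathrm{distCal}(J)^2}{\log^{16}(2/\mathrm{distCal}(J))}\le \mathrm{LTO}(J)\le 72\,\mathrm{distCal}(J)^2 .$$

The left side is read as $0$ for calibrated $J$. Thus LTO ranks two predictors correctly unless their distances are within a polylogarithmic factor.

There is also a consequence for the true distance $\mathrm{dCE}$ to the nearest calibrated predictor. Błasiok et al. (2023) show that $\mathrm{dCE}^2/16\le\mathrm{distCal}\le\mathrm{dCE}$, and that no function of $J$ approximates $\mathrm{dCE}$ with a ratio of exponents below $2$. LTO attains every ratio above $2$, whereas the bounds for ATB give $4$.

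**Leaving two out is necessary.** Both ATB and LTO remain truthful when the individuals carry unequal weights. This property determines the form of a measure.

**Theorem 1.3** (informal, see Theorem 5.1). *Every continuous, complete measure that is truthful on weighted samples has the form*
$$\mathrm{Cal}(J)=D_\varphi(\mathbb E y,\mathbb E v)+\sum_{i<j}x_ix_j\,\psi_{ij}(x_{-ij}),$$
*where $D_\varphi$ is a Bregman divergence and $x_{-ij}$ omits $x_i$ and $x_j$.*

Two features of ATB therefore hold throughout this class (Corollary 5.2). Every calibrated report ties with the truth. Also, for almost every base rate, the expected error of a calibrated predictor is to first order a multiple of its Brier score.

The theorem further shows that $2$ is the only possible exponent in Theorem 1.2, and that the polylogarithm cannot be replaced by a constant (Theorem 6.2).

**Limitations.** The construction is truthful in exactly the sense of HHW. The converse results assume weighted truthfulness, and we do not know whether they hold with equal weights only. We do not determine the optimal factor, which lies between $\omega(1)$ and $\log^{16}$. The constants in LTO are far from practical.

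### 1.4 Technical Overview

**Learning block by block.** Up to constants, $\mathrm{distCal}$ is the largest value of $\sum_iw(v_i)x_i$ over bounded Lipschitz $w$. We would like to learn a good $w$ and use $K_{ij}=w(v_i)w(v_j)$. This is not allowed, because $w(v_j)$ would depend on $x_i$.

We instead cut $[0,1]$ into blocks. In each block we learn $w$ from left to right, using only the outcomes in that block. Products between different blocks are then leave-two-out. Within a block, we replace the product by a fixed kernel that dominates it. This costs only a polylogarithmic factor if $w'$ has small total variation.

**Learning within a block.** A weight learned from left to right cannot profit from residuals that behave like independent noise. It can profit when fine-scale sums of residuals are much larger than their sum under a wide window. This situation occurs at some scale, unless the overall bias already accounts for the distance. We give a self-normalized rule that collects this profit on every input, and whose derivative has small variation.

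**The converse.** Samples of three weighted individuals lead to Cauchy's functional equation. It shows that changing the report of one group changes the error by an affine function of that group's outcome frequency. Moving one report onto another merges two groups, which allows an induction on the number of groups.

### 1.5 Related Work

**Truthful calibration measures.** Haghtalab et al. (2024) and Qiao and Zhao (2025) study approximate truthfulness in sequential prediction. Gokul et al. (2026) rule out exact truthfulness there, and obtain nearly truthful measures using thresholds that depend on the sample size. The closest work to ours is HHW, whose variance decomposition we generalize. Lu et al. (2025) extend that decomposition to multiple classes, again with outcome-independent bins, and relate the resulting errors to the Brier score.

**Kernels and learned weights.** Fixed kernels were introduced to calibration by Kumar et al. (2018) and analyzed by Błasiok et al. (2023). Fitting on some observations and evaluating on others is classical (Schick, 1986), and Berta et al. (2026) use it to estimate calibration errors. Our measure must in addition be exactly truthful and accurate on every realized sample.

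**Tools.** Multiscale approximations of transport distances are standard (Shirdhonkar and Jacobs, 2008). Our learning rule draws on martingale transforms (Burkholder, 1966) and on the self-normalized strategies of Beiglböck and Siorpaes (2015). That losses eliciting a mean are Bregman divergences is due to Savage (1971); see also Banerjee et al. (2005). Lemma 5.3(b) is a version that needs only three coins. The last step of Theorem 5.1 parallels Hoeffding's (1977) leave-one-out representation of unbiased estimators of zero.

### 1.6 Paper Organization

Section 2 fixes notation, and Section 3 presents the truthful family. Section 4 constructs LTO. Section 5 proves the converse, and Section 6 proves the limits on approximation.

## 2 Preliminaries

### 2.1 Calibration and Residuals

A distribution $J$ of $(v,y)\in[0,1]\times\{0,1\}$ is *calibrated* if $\mathbb E[y\mid v]=v$ almost surely. The distance $\mathrm{distCal}(J)$ is the infimum of $\mathbb E|u-v|$ over couplings $(u,v,y)$ with $(v,y)\sim J$ and $(u,y)$ calibrated.

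The *residual measure* of $J$ is $\nu(A)=\mathbb E_J[(y-v)\mathbf 1_{v\in A}]$. It is a signed measure on $\mathbb R$, supported in $[0,1]$, with $|\nu|(\mathbb R)\le1$. We write
$$\langle w,\nu\rangle=\int w\,d\nu,\qquad \bar\nu=\nu(\mathbb R),\qquad R(u)=\nu((-\infty,u)),\qquad N=|\bar\nu|+\int_0^1|R|.$$
If $w$ is Lipschitz and eventually constant, Fubini's theorem gives
$$\langle w,\nu\rangle=w(\infty)\bar\nu-\int w'R. \tag{1}$$
Extending $w$ as a constant beyond $1$, we obtain
$$|\langle w,\nu\rangle|\le N\quad\text{whenever $w$ is $1$-Lipschitz and }|w|\le1\text{ on }[0,1]. \tag{2}$$

Our proofs use one external result.

**Proposition 2.1** (HHW). *For every $J$,*
$$\tfrac13\,\mathrm{distCal}\le\int_0^1\big(|R|+|\bar\nu-R|\big)\le3\,\mathrm{distCal}.$$

The middle quantity is their $\ell_1$-ATB, and it lies between $N/2$ and $2N$. Hence
$$\mathrm{distCal}/6\le N\le 6\,\mathrm{distCal}. \tag{3}$$

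### 2.2 Completeness and Soundness

A *calibration measure* is a nonnegative function of $J$. Continuity refers to weak convergence. Let $J_S$ be the empirical distribution of $T$ i.i.d. draws from $J$. A measure is *complete* if $\mathbb E\,\mathrm{Cal}(J_S)\to0$ for calibrated $J$. It is *sound* if $\liminf\mathbb E\,\mathrm{Cal}(J_S)>0$ for all other $J$.

For a continuous measure, $\mathbb E\,\mathrm{Cal}(J_S)\to\mathrm{Cal}(J)$. Completeness then means that the measure vanishes on calibrated distributions, and soundness that it is positive elsewhere.

### 2.3 Truthfulness

Fix weights $a_1,\dots,a_T\ge0$ with sum $1$. For $\mathbf r,\mathbf p\in[0,1]^T$, let
$$\mathrm{Cal}_a(\mathbf r,\mathbf p)=\mathrm{Cal}\Big(\sum_ta_t\,\delta_{r_t}\otimes\mathrm{Ber}(p_t)\Big).$$
We drop the subscript when the weights are equal. A bar denotes a weighted mean, as in $\bar p=\sum_ta_tp_t$. We write $\mathbf y\sim\mathbf p$ for independent outcomes $y_t\sim\mathrm{Ber}(p_t)$.

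**Definition 2.2.** A measure is *truthful on weighted samples* if, for all $T,a,\mathbf r,\mathbf p$,
$$\mathbb E_{\mathbf y\sim\mathbf p}\,\mathrm{Cal}_a(\mathbf p,\mathbf y)\le\mathbb E_{\mathbf y\sim\mathbf p}\,\mathrm{Cal}_a(\mathbf r,\mathbf y).$$

The case of equal weights is the *interim truthfulness* of HHW. Unequal weights arise under importance weighting, or when a record appears in the sample more than once.

In the *ex-ante* setting, the individuals have i.i.d. features $\xi_t$, and $r_t=r(\xi_t)$ and $p_t=p(\xi_t)$. A measure is *strictly ex-ante truthful* if its expected value is minimized exactly when $r=p$ almost surely.

## 3 Truthful Family: Leave-Two-Out Kernel Errors

For a kernel $K$ on $[0,1]^2$, write $K[\nu]=\iint K\,d\nu\,d\nu$. We write $f\otimes g$ for the kernel $f(u)g(v)$.

**Definition 3.1.** A rule $J\mapsto K_J$ is *leave-two-out* if $K_J(u,v)$ is determined by the distribution of the predictions and the restriction of $\nu$ to $\mathbb R\setminus\{u,v\}$. If moreover every $K_J$ is continuous and positive semidefinite with $K_J(v,v)=1$, we call $\mathrm{Cal}(J)=K_J[\nu]$ a *leave-two-out kernel error*.

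**Theorem 3.2.** *Every leave-two-out kernel error is truthful on weighted samples. More precisely, let $\nu^*=\sum_ta_t(p_t-r_t)\delta_{r_t}$, and let $K$ be the kernel of the realized sample. Then*
$$\mathbb E_{\mathbf y\sim\mathbf p}\,\mathrm{Cal}_a(\mathbf r,\mathbf y)=\mathbb E\,K[\nu^*]+\sum_ta_t^2p_t(1-p_t). \tag{4}$$

*Proof.* Let $v_1,\dots,v_n$ be the distinct reports. The residuals $x_i=\sum_{t:r_t=v_i}a_t(y_t-v_i)$ are independent, with means $b_i=\nu^*(\{v_i\})$. For $i\ne j$, the entry $K(v_i,v_j)$ is a function of $x_{-ij}$, so
$$\mathbb E[K(v_i,v_j)x_ix_j]=b_ib_j\,\mathbb E K(v_i,v_j).$$
Each diagonal term has expectation $b_i^2+\mathrm{Var}(x_i)$. Summing gives (4). Its first term is nonnegative and vanishes at $\mathbf r=\mathbf p$. Its second term does not depend on $\mathbf r$. ∎

## 4 The Leave-Two-Out Calibration Error

**Theorem 4.1.** *There is a continuous leave-two-out kernel error LTO that satisfies the bounds of Theorem 1.2. It is complete, sound, truthful on weighted samples and strictly ex-ante truthful.*

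We first prove the theorem using a lemma about a single block, and then prove the lemma.

### 4.1 Construction

For an interval $c$, let $\tau_c(v)=\mathrm{dist}(v,\mathbb R\setminus c)$ be the *tent* on $c$. Consider intervals of length at most $2$ with disjoint interiors. Applying (2) to a signed sum of their tents gives
$$\sum_c|\langle\tau_c,\nu\rangle|\le N. \tag{5}$$

LTO is a mixture of components, indexed by a resolution $k\ge1$, a level $j\in\{0,\dots,k\}$ and a shift $s\in\{0,1,2,3\}$. Given $k$, let $L$ be the power of two in $[2^{40}k^4,2^{41}k^4)$, and set
$$\eta=2^{-k}/L,\qquad \Lambda=\log_2(8L/\eta),\qquad S=14L\Lambda^2,\qquad \Gamma=2S\Lambda.$$
Then $\Lambda\le94k\le L$ and $\Gamma=O(k^7)$.

Let $\mathcal C_j$ be the partition of $[-1,1]$ into $2^j$ *cells* of length $h=2^{1-j}$. Call the level *fine* if $4Lh\le1$, and *coarse* otherwise.

At a fine level, a *block* is an interval $I=[b,b+4Lh)$ with $b\in h\mathbb Z$. Its *plateau* is its second quarter, which consists of $L$ cells of length $h$. Put
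$$\Delta_I=\sum_{c\text{ in the plateau}}|\langle\tau_c,\nu\rangle|.$$
Let $\mathcal D_I$ consist of $I$ and the intervals of length at least $2\eta$ obtained from it by repeated bisection. These intervals have at most $\Lambda$ different lengths.

**Lemma 4.2** (Block weights). *For each block $I$ there is a rule that assigns to $J$ a function $w_I$, vanishing outside $I$, with the following properties.*

*(a) The value $w_I(v)$ is determined by the restriction of $\nu$ to $I\cap(-\infty,v)$. The map $J\mapsto w_I$ is continuous in the uniform norm.*

*(b) The function $w_I$ is $2$-Lipschitz, and $|w_I|\le1$.*

*(c) We have $w_I=\sum_{c\in\mathcal D_I}\alpha_c\tau_c$ with $\sum_c\alpha_c^2\le S$.*

*(d) We have*
$$\langle w_I,\nu\rangle\ge\frac{\Delta_I}{8\sqrt L}-\frac{\Lambda+1}{L}\int_I|R|-\eta\big(h+4|\nu|(I)\big).$$

For a fine level, take the blocks with $b\in sLh+4Lh\mathbb Z$ that meet $[0,1]$. They are disjoint and lie in $[-1,2]$. Define
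$$G=\sum_{I\ne I'}w_I\otimes w_{I'}+S\sum_I\sum_{c\in\mathcal D_I}\tau_c\otimes\tau_c.$$
For a coarse level, define $G=\sum_{c\in\mathcal C_j}\tau_c\otimes\tau_c$ for every shift.

**Lemma 4.3.** *The kernel $G$ is leave-two-out and positive semidefinite, and $G[\nu]\le\Gamma N^2$. Its diagonal $d(v)=G(v,v)$ does not depend on $J$, is at most $\Gamma$, and is $\Gamma$-Lipschitz.*

*Proof.* At a coarse level, $G$ is fixed and $G[\nu]\le N^2$ by (5). Its diagonal is at most $1$ and is $2$-Lipschitz.

At a fine level, $G(u,v)$ depends on $J$ only when $u\in I$ and $v\in I'\ne I$, through $w_I(u)w_{I'}(v)$. By Lemma 4.2(a), neither factor depends on $\nu$ at $u$ or at $v$.

With $W=\sum_Iw_I$, we have
$$G=W\otimes W+\sum_I\Big(S\sum_{c\in\mathcal D_I}\tau_c\otimes\tau_c-w_I\otimes w_I\Big).$$
Each bracket is positive semidefinite, by Lemma 4.2(c) and Cauchy–Schwarz. So $G$ is positive semidefinite, and
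$$G[\nu]\ge\langle W,\nu\rangle^2. \tag{6}$$
Now apply (2) to $W/2$, and (5) to the intervals of each length. This gives $G[\nu]\le4N^2+S\Lambda N^2\le\Gamma N^2$.

Finally, $d=S\sum_I\sum_{c\in\mathcal D_I}\tau_c^2$, since the $w_I$ have disjoint supports. The intervals with a given point in their interior have total length at most $2$. Hence $d\le S$ and $|d'|\le2S$. ∎

We complete the diagonal to $1$ and mix the components:
$$g=\sqrt{1-\frac d{2\Gamma}},\qquad K_{k,j,s}=\frac G{2\Gamma}+g\otimes g,\qquad K=\frac12+\sum_{k\ge1}\sum_{j=0}^k\sum_{s=0}^3\frac{K_{k,j,s}}{8k(k+1)^2}.$$
The coefficients in the triple sum add up to $1/2$.

**Definition 4.4.** The *leave-two-out calibration error* is $\mathrm{LTO}(J)=K[\nu]$.

### 4.2 Approximating the Distance to Calibration

**Lemma 4.5.** *Suppose $N>0$ and $|\bar\nu|\le N/2$. Let $k=\lceil\log_2(4/N)\rceil$. Then some level $j$ and shift $s$ have*
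$$G[\nu]\ge \frac{N^2}{2^{20}k^2L}.$$

*Proof.* Let $\Delta_j=\sum_{c\in\mathcal C_j}|\langle\tau_c,\nu\rangle|$. Let $E_j$ average a function over each cell of $\mathcal C_j$, and take norms in $L^1[-1,1]$.

By (1), $\langle\tau_c,\nu\rangle$ is the integral of $R$ over the right half of $c$ minus its integral over the left half. Therefore $\|E_{j+1}R-E_jR\|=\Delta_j$. Since $R=0$ on $[-1,0]$, also $\|E_0R\|=\Delta_0$. Since $R$ has total variation at most $1$, we have $\|R-E_{k+1}R\|\le2^{-k}\le N/4$. Thus
$$N/2\le\|R\|\le\Delta_0+\sum_{j=0}^k\Delta_j+N/4,$$
and some $j\le k$ has $\Delta_j\ge N/(16k)$.

If this level is coarse, it has fewer than $8L$ cells. Then $G[\nu]\ge\Delta_j^2/(8L)$, which suffices.

If it is fine, every cell with $\langle\tau_c,\nu\rangle\neq0$ lies in a plateau for one of the four shifts. Choose a shift with $\sum_I\Delta_I\ge N/(64k)$. There are at most $1/h$ blocks, and $\sum_I\int_I|R|\le\int_{-1}^2|R|=N$. Summing Lemma 4.2(d) gives
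$$\langle W,\nu\rangle\ge\frac N{2^9k\sqrt L}-\frac{(\Lambda+1)N}L-5\eta\ge\frac N{2^{10}k\sqrt L}.$$
The last step uses $5\eta\le2N/L$, $\Lambda+3\le2^7k$ and $\sqrt L\ge2^{20}k^2$. Now apply (6). ∎

*Proof of Theorem 4.1.* By Lemma 4.3, $K$ satisfies Definition 3.1. Theorem 3.2 then gives truthfulness.

Since $K-\frac12$ is positive semidefinite, (4) shows that the ex-ante loss from reporting $r$ is at least
$$\tfrac12\,\mathbb E(\bar p-\bar r)^2\ge\tfrac1{2T}\,\mathbb E\big(p(\xi)-r(\xi)\big)^2.$$
This proves strict ex-ante truthfulness.

By Lemma 4.3, each $g$ is $1$-Lipschitz and bounded by $1$. So $K_{k,j,s}[\nu]\le N^2/2+N^2$. With (3), we get $\mathrm{LTO}\le2N^2\le72\,\mathrm{distCal}^2$.

For the lower bound, assume $N>0$. If $|\bar\nu|>N/2$, then $\mathrm{LTO}\ge\bar\nu^2/2\ge N^2/8$. Otherwise Lemma 4.5 gives
$$\mathrm{LTO}\ge\frac1{8k(k+1)^2}\cdot\frac1{2\Gamma}\cdot\frac{N^2}{2^{20}k^2L}=\Omega(N^2/k^{16}).$$
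By (3), $k=O(\log(2/\mathrm{distCal}))$, and the lower bound follows.

Each $K_{k,j,s}[\nu]$ is a polynomial in finitely many of the quantities $\langle w_I,\nu\rangle$, $\langle\tau_c,\nu\rangle$ and $\langle g,\nu\rangle$. These are continuous in $J$, by Lemma 4.2(a). The series converges uniformly because $N\le2$, so LTO is continuous. It vanishes exactly on calibrated distributions, so it is complete and sound. ∎

### 4.3 Learning the Weights in a Block

*Proof of Lemma 4.2.* Write $M=\int_I|R|$. Let $\chi$ be the trapezoid that rises linearly from $0$ to $1$ on the first quarter of $I$, equals $1$ on the plateau, falls linearly to $0$ on the third quarter, and vanishes elsewhere. Put
$$F(u)=\int_{v<u}\chi(v)\,d\nu(v),$$
so that $|F|\le1$. On the plateau, Fubini's theorem shows that $F$ equals $R$ minus the average of $R$ over the first quarter. Together with (1), this gives
$$\int_{\text{plateau}}|F|\le M,\qquad |\langle\chi,\nu\rangle|\le\frac M{Lh}. \tag{7}$$

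**Step 1: the learning rule.** Define a curve $e:\mathbb R\to\mathbb R^{L+1}$ on the unit sphere. It has one coordinate $e_c=\tau_c/h$ for each cell of the plateau, and a further coordinate $e_0=(1-\sum_ce_c^2)^{1/2}$.

At each point at most one $e_c$ is nonzero, and $e_c\le1/2$. On each half of a cell, $e_c'=\pm1/h$, and $e_0'$ moves monotonically between $0$ and $\mp1/(\sqrt3h)$. Outside the plateau, $e'=0$. Writing $\mathrm{TV}$ for total variation, we have
$$e\cdot e'=0,\qquad|e'|\le2/h,\qquad \mathrm{TV}(e')\le8L/h. \tag{8}$$

Define
$$z(u)=\int_{-\infty}^ue'F,\qquad Z(u)=\max_{t\le u}|z(t)|,\qquad A(u)=\int_{-\infty}^u|z'|,\qquad B=\eta+Z+A/L,$$
$$\theta=-\frac{z\cdot e'}B,\qquad\Theta(u)=\int_{-\infty}^u\theta,\qquad w=h\,\chi\,\Theta.$$
The functions $z,Z,A,B$ are Lipschitz. Also $B$ is nondecreasing, $|z|\le B$ and $|z'|\le LB'$. Since $Z\le A\le2L$, we have $B\le5L$, and hence
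$$\int B'/B\le\ln(5L/\eta)\le\Lambda-1. \tag{9}$$

**Step 2: regularity.** By (8), $(z\cdot e)'=z\cdot e'$. Integration by parts gives
$$\Theta(u)=-\frac{z(u)\cdot e(u)}{B(u)}-\int_{-\infty}^u\frac{(z\cdot e)B'}{B^2}.$$
Thus $|\Theta|\le\Lambda$ by (9), and $|w|\le h\Lambda\le1$.

The derivative $w'$ equals $h\theta$ on the plateau, equals $-\Theta(\infty)/L$ on the third quarter, and vanishes elsewhere. So $|w'|\le2$. Moreover,
$$\mathrm{TV}(z/B)\le\int\frac{|z'|+B'}B\le(L+1)\Lambda.$$
The product rule for total variation and (8) now give
$$\mathrm{TV}(w')\le8L+2(L+1)\Lambda+2\le14L\Lambda. \tag{10}$$

**Step 3: the profit.** Apply (1) to the function $\Theta$ and the measure $\chi\nu$. Since $z'=e'F$,
$$\frac{\langle w,\nu\rangle}h=\Theta(\infty)\langle\chi,\nu\rangle+\int\frac{z\cdot z'}B. \tag{11}$$
By (7), the first term is at least $-\Lambda M/(Lh)$.

For the second term, put $\kappa=\eta+A(\infty)/L$. Then $B\le Z+\kappa$ and $B'\ge Z'$, and $Z'=0$ wherever $|z|<Z$. Integrating by parts,
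$$\int\frac{z\cdot z'}B=\frac{|z(\infty)|^2}{2B(\infty)}+\int\frac{|z|^2B'}{2B^2}\ge\int_0^{Z(\infty)}\frac{t^2\,dt}{2(t+\kappa)^2}\ge\frac{Z(\infty)-\kappa}8.$$
The last inequality holds because the integrand is at least $1/8$ for $t\ge\kappa$.

By (1) applied to $\chi\nu$, coordinate $c$ of $z(\infty)$ is $-\langle\tau_c,\nu\rangle/h$. So $Z(\infty)\ge\Delta_I/(h\sqrt L)$. By (7) and (8), $A(\infty)\le2M/h$. Substituting into (11),
$$\langle w,\nu\rangle\ge\frac{\Delta_I}{8\sqrt L}-\frac{(\Lambda+1)M}L-h\eta. \tag{12}$$

**Step 4: delay and interpolate.** Let $w_I$ be the piecewise linear interpolant of $v\mapsto w(v-\eta)$ on the grid $\eta\mathbb Z$. This grid contains the endpoints of all cells, and $\eta<h$. So $w_I$ vanishes outside $I$ and at its endpoints. It inherits (b) from $w$. Also $|w_I-w|\le4\eta$ on $I$, so (12) gives (d).

For (a), the value $w(u)$ is determined by $\nu$ on $I\cap(-\infty,u)$. Because of the delay, $w_I(v)$ uses $w(u)$ only for $u\le v$.

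If a sequence of distributions converges weakly, the corresponding functions $R$ converge almost everywhere and boundedly. Then $F$ converges in $L^1$ on the plateau, so $z,Z,A,B$ converge uniformly. Since $B\ge\eta$, so do $\theta$, $w$ and $w_I$.

For (c), successive midpoint interpolation gives $w_I=\sum_{c\in\mathcal D_I}\alpha_c\tau_c$. Here $2\alpha_c$ is the average of $w'(\cdot-\eta)$ on the left half of $c$ minus its average on the right half. Thus $|\alpha_c|\le2$. By (10), $\sum|\alpha_c|\le7L\Lambda$ over the intervals of any one length. There are at most $\Lambda$ lengths, so $\sum_c\alpha_c^2\le14L\Lambda^2=S$. ∎

## 5 Every Truthful Measure Leaves Two Out

For a differentiable convex function $\varphi$, write $D_\varphi(q,u)=\varphi(q)-\varphi(u)-\varphi'(u)(q-u)$.

**Theorem 5.1.** *Let $\mathrm{Cal}$ be continuous, complete, and truthful on weighted samples. There is a convex $\varphi\in C^1[0,1]$ with the following property. For every distribution of predictions with finite support $\{v_1,\dots,v_n\}$, there are continuous functions $\psi_{ij}$ such that every $J$ with this distribution of predictions satisfies*
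$$\mathrm{Cal}(J)=D_\varphi(\mathbb E y,\mathbb E v)+\sum_{i<j}x_ix_j\,\psi_{ij}(x_{-ij}),\qquad x_i=\nu(\{v_i\}). \tag{13}$$

For ATB, $\varphi(q)=q^2$ and $\psi_{ij}=-2|v_i-v_j|$.

### 5.1 Consequences

Taking expectations in (13), with $b_i=\mathbb Ex_i$, gives
$$\mathbb E_{\mathbf y\sim\mathbf p}\mathrm{Cal}_a(\mathbf r,\mathbf y)=\big[\mathbb E\varphi(\bar y)-\varphi(\bar p)\big]+\Big[D_\varphi(\bar p,\bar r)+\sum_{i<j}b_ib_j\,\mathbb E\psi_{ij}\Big]. \tag{14}$$
The first bracket does not depend on $\mathbf r$, and the second vanishes at $\mathbf r=\mathbf p$. So a measure of the form (13) is truthful on weighted samples exactly when the second bracket is always nonnegative.

**Corollary 5.2.** *Let $\mathrm{Cal}$ be as in Theorem 5.1.*

*(a) Every report $\mathbf r$ that is calibrated with respect to $\mathbf p$ has expected error $\mathbb E\varphi(\bar y)-\varphi(\bar p)$. In particular, the constant report $\bar p$ ties with the truth, so interim truthfulness cannot be strict.*

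*(b) Let $J$ be calibrated with base rate $m=\mathbb Ey$. If $\varphi''(m)$ exists, as it does for almost every $m$, then*
$$\lim_{T\to\infty}T\cdot\mathbb E\,\mathrm{Cal}(J_S)=\tfrac12\varphi''(m)\,\mathbb E_J(v-y)^2 .$$

*Proof.* In (a), calibration means that every $b_i$ is zero, so (14) applies.

For (b), condition on the sampled predictions and use (a) to get $\mathbb E\,\mathrm{Cal}(J_S)=\mathbb E\varphi(\bar y)-\mathbb E\varphi(\bar v)$. Expand $\varphi(m+t)$ to second order. The remainder is $t^2\omega(t)$, where $\omega$ is bounded and tends to $0$ at $0$. Both sample means have fourth central moment $O(T^{-2})$, so by Cauchy–Schwarz the remainders contribute $o(1/T)$. The limit is $\frac12\varphi''(m)(\mathrm{Var}\,y-\mathrm{Var}\,v)$. By calibration, $\mathrm{Var}\,y-\mathrm{Var}\,v=\mathbb E(v-y)^2$. ∎

### 5.2 Proof of the Representation

Let $\mathcal A_p$ be the set of distributions of $ay_1+by_2+cy_3$, where the $y_i$ are i.i.d. $\mathrm{Ber}(p)$ and $a,b,c\ge0$ have sum $1$.

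**Lemma 5.3** (Three coins).

*(a) Let $p\in(0,1)\setminus\{\frac12\}$, and let $g$ be continuous on $[0,1]$. If $\int g\,d\lambda=0$ for all $\lambda\in\mathcal A_p$, then $g(q)$ is a multiple of $q-p$.*

*(b) Let $f$ be continuous on $[0,1]^2$. Suppose that $\int f(p,\cdot)\,d\lambda\le\int f(u,\cdot)\,d\lambda$ for all $u,p$ and all $\lambda\in\mathcal A_p$. Then $s(u)=f(u,1)-f(u,0)$ is nonincreasing, and*
$$f(u,q)=f(q,q)+(q-u)s(u)-\int_u^qs. \tag{15}$$

We prove the theorem from this lemma, and then prove the lemma.

*Proof of Theorem 5.1.* Consider $n$ groups with masses $m_i>0$, reports $v_i$ and outcome frequencies $q_i$. The reports need not be distinct. For a function $\Phi$ of distributions, write
$$\Phi(\mathbf v;\mathbf q)=\Phi\Big(\sum_im_i\,\delta_{v_i}\otimes\mathrm{Ber}(q_i)\Big).$$
A finitely supported signed measure on $[0,1]$ is *centered at $v$* if it has total mass $1$ and mean $v$. Fix $i$ and the reports $v_j$ for $j\ne i$. A *section* of $\Phi$ is a function
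$$f(v_i,q_i)=\int\Phi(\mathbf v;\mathbf q)\prod_{j\ne i}d\lambda_j(q_j),$$
where each $\lambda_j$ is centered at $v_j$.

**Step 1: every section of $\mathrm{Cal}$ satisfies (15).** First suppose that $\lambda_j\in\mathcal A_{v_j}$ for all $j\neq i$. Realize each group by three weighted individuals. Give the members of group $j\ne i$ true probability $v_j$, and those of group $i$ true probability $p$. Truthfulness against the deviation in which group $i$ reports $u$ is exactly the hypothesis of Lemma 5.3(b). So (15) holds.

Identity (15) is linear in $f$. For fixed $(u,q)$, the difference of its two sides is therefore $\int\mathcal E\prod_{j\ne i}d\lambda_j$, for a function $\mathcal E$ that is continuous in $(\mathbf v_{-i},\mathbf q_{-i})$.

Suppose that no $v_j$ lies in $\{0,\frac12,1\}$. Integrate out every coordinate except $q_j$. By Lemma 5.3(a), the result is a multiple of $q_j-v_j$. So $\lambda_j$ may be replaced by any measure centered at $v_j$. Do this for each $j$ in turn.

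The remaining values of $v_j$ follow by continuity, since $\lambda_j+(v_j'-v_j)(\delta_1-\delta_0)$ is centered at $v_j'$.

**Step 2: remove the Bregman term.** For $n=1$, completeness gives $f(q,q)=0$. Then (15) reads $f(u,q)=D_\varphi(q,u)$, where $\varphi'=-s$ is continuous and nondecreasing.

The measure $J\mapsto D_\varphi(\mathbb Ey,\mathbb Ev)$ is continuous. It is truthful on weighted samples, by (14) with $\psi_{ij}=0$. Step 1 therefore applies to it as well. Hence all sections of
$$H(J)=\mathrm{Cal}(J)-D_\varphi(\mathbb Ey,\mathbb Ev)$$
satisfy (15). Also, $H$ vanishes on calibrated distributions and on constant predictors.

**Step 3: every section of $H$ is zero.** We use induction on $n$, for all masses at once. The case $n=1$ is Step 2.

Let $n\ge2$, let $f$ be a section at $i$, and pick $i'\ne i$. When $v_i=v_{i'}$, these two groups merge into one. For fixed $q_i$ and $q_{i'}$, the integral over the other groups is a value of a section with $n-1$ groups. So $f(v_{i'},\cdot)=0$.

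By (15), $f(u,\cdot)-f(u',\cdot)$ is affine for all $u,u'$. Hence $f(u,\cdot)$ is affine for every $u$. This holds for every section with $n$ groups.

Now integrate $H(\mathbf v;\cdot)$ against measures centered at $v_1,\dots,v_n$. By affinity, we may replace them one at a time by $\delta_{v_1},\dots,\delta_{v_n}$. The integral thus equals $H(\mathbf v;\mathbf v)=0$. In particular $f(u,u)=0$ for all $u$, and so $f(u,q)=(q-u)s(u)$. Comparing with (15) gives $\int_u^qs=0$ for all $u,q$. Therefore $s=0$ and $f=0$.

**Step 4: expand.** Fix distinct reports $\mathbf v$. On functions of $\mathbf q$, define the operators
$$P_jg=(q_j-v_j)\big(g|_{q_j=1}-g|_{q_j=0}\big),\qquad Q_j=\mathrm{Id}-P_j.$$
Operators with different indices commute. The operator $Q_j$ integrates coordinate $j$ against $\delta_{q_j}-(q_j-v_j)(\delta_1-\delta_0)$, which is centered at $v_j$. By Step 3, $\prod_{j\ne i}Q_jH=0$ for every $i$. So in the expansion
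$$H=\sum_{U\subseteq[n]}\ \prod_{j\in U}P_j\prod_{j\notin U}Q_j\,H,$$
the terms with $|U|\le1$ vanish. If $i<j$ are the two smallest elements of $U$, its term is $(q_i-v_i)(q_j-v_j)$ times a continuous function of the other coordinates. Since $x_i=m_i(q_i-v_i)$, this proves (13). ∎

*Proof of Lemma 5.3.* Let $g$ be continuous with $g(0)=g(1)=0$. Put $U_a=g(a)+g(1-a)$ and $V=g(a)+g(b)+g(c)$. Then
$$\mathbb E\,g(ay_1+by_2+cy_3)=p(1-p)\big[(1-2p)V+p(U_a+U_b+U_c)\big]. \tag{16}$$
For $c=0$, this equals $p(1-p)U_a$.

If all the quantities $U$ and $V$ vanish, then $g(a)+g(b)=-g(c)=g(a+b)$. By continuity $g$ is linear, and hence zero.

(a) Taking $a=1$ shows that the affine interpolant of $g$ at $0$ and $1$ is a multiple of $q-p$. Subtract it. By (16), every $U_a$ vanishes, and then so does every $V$. The remainder is therefore zero.

(b) Let $\ell(u,q)=(1-q)f(u,0)+qf(u,1)$ and $\rho(p,u)=\ell(u,p)-\ell(p,p)$. Taking $a=1$ gives $\rho\ge0$. Also,
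$$\rho(p,u)+\rho(u,p)=(p-u)\big(s(u)-s(p)\big).$$
So $s$ is nonincreasing. Since $s$ is continuous, $\rho(p,u)=o(|p-u|)$ uniformly.

We have $\ell(p,p)-\ell(u,u)=(p-u)s(u)-\rho(p,u)$. Hence $u\mapsto\ell(u,u)$ has derivative $s$, and $\ell$ satisfies (15). It remains to show that $g_u=f(u,\cdot)-\ell(u,\cdot)$ does not depend on $u$.

The hypothesis says that $\int(g_u-g_p)\,d\lambda\ge-\rho(p,u)$ for $\lambda\in\mathcal A_p$. Write $U_a(u)$ and $V(u)$ for the quantities attached to $g_u$. With $c=0$, we get
$$p(1-p)\big(U_a(u)-U_a(p)\big)\ge-o(|u-p|).$$
Exchanging $u$ and $p$ shows that $U_a$ has derivative zero on $(0,1)$. So $U_a$ is constant.

Now (16) gives $p(1-p)(1-2p)\big(V(u)-V(p)\big)\ge-o(|u-p|)$. By the same argument, $V$ is constant on $(0,\frac12)$ and on $(\frac12,1)$, and by continuity on $[0,1]$. All the quantities $U$ and $V$ of $g_u-g_{u'}$ therefore vanish, so $g_u=g_{u'}$. ∎

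## 6 Limits on Approximating the Distance to Calibration

Both results in this section use one family of examples, together with the standard sign-averaging argument that separates $\ell_1$ from Euclidean norms.

Take $2n$ equally weighted individuals with reports $r_t=\frac14+\frac t{4n}$. For $\sigma\in[-1,1]^n$ and $i\in[n]$, let
$$p_{2i-1}=r_{2i-1}+\sigma_i/4,\qquad p_{2i}=r_{2i}-\sigma_i/4.$$
The resulting distribution $J_\sigma$ has $\bar\nu=0$ and $N=\|\sigma\|_1/(32n^2)$. By (3),
$$\mathrm{distCal}(J_\sigma)=\Theta\big(\|\sigma\|_1/n^2\big). \tag{17}$$
If $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis, every quadratic form $Q$ satisfies
$$\mathbb E_{\sigma\sim\{\pm1\}^n}Q(\sigma)=\sum_iQ(\mathbf e_i). \tag{18}$$

We say that a measure has *exponents* $(\alpha,\beta)$, with $\alpha,\beta>0$, if $c\,\mathrm{distCal}^\alpha\le\mathrm{Cal}\le C\,\mathrm{distCal}^\beta$ on all inputs, for constants $c,C>0$.

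**Proposition 6.1** (Outcome-blind measures). *Suppose that for each $\mathbf r$, $\mathrm{Cal}(\mathbf r,\mathbf p)$ is a quadratic form in $\mathbf p-\mathbf r$. This includes all UBSEs and all squared kernel calibration errors. If $\mathrm{Cal}$ has exponents $(\alpha,\beta)$, then $\alpha/\beta\ge4/3$.*

*Proof.* Scaling $\sigma$ toward $0$ shows that $\alpha\ge2$. By (17) and (18), $n^{-\alpha}=O(n\cdot n^{-2\beta})$, so $\alpha\ge2\beta-1$. Hence $\beta\le(\alpha+1)/2\le3\alpha/4$. ∎

LTO has exponents $(\alpha,2)$ for every $\alpha>2$. The next theorem shows that this is optimal among continuous measures that are truthful on weighted samples.

**Theorem 6.2.** *Let $\mathrm{Cal}$ be continuous and truthful on weighted samples, with exponents $(\alpha,\beta)$. Then $\alpha\ge2\ge\beta$ and $\alpha\ne\beta$. In particular, $\mathrm{Cal}$ is not within constant factors of any power of $\mathrm{distCal}$.*

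*Proof.* The upper bound makes $\mathrm{Cal}$ complete, so Theorem 5.1 applies. A constant predictor $u$ with base rate $q$ has $\mathrm{distCal}=|q-u|$ and $\mathrm{Cal}=D_\varphi(q,u)$.

The monotone function $\varphi'$ is differentiable at some $u\in(0,1)$. There $D_\varphi(q,u)=O((q-u)^2)$, so $\alpha\ge2$.

Next,
$$D_\varphi(q,u)+D_\varphi(u,q)=(q-u)\big(\varphi'(q)-\varphi'(u)\big).$$
If $\beta>2$, this forces $\varphi'$ to be constant. Then $D_\varphi=0$, which contradicts the lower bound.

Finally, suppose that $\alpha=\beta=2$. The Bregman term vanishes on $J_\sigma$, and the residuals $x_i(\sigma)$ are linear in $\sigma$. By (13) and the continuity of $\psi_{ij}$,
$$Q(\sigma):=\lim_{t\to0}\frac{\mathrm{Cal}(J_{t\sigma})}{t^2}=\sum_{i<j}x_i(\sigma)x_j(\sigma)\psi_{ij}(0)$$
is a quadratic form. By (17), $Q(\sigma)=\Theta(\|\sigma\|_1^2/n^4)$, with constants independent of $n$. Then (18) gives $n^2=O(n)$, a contradiction. ∎
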